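\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\L}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\nF}[1]{\Vert #1\Vert_{\rm F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}

\title{Interior-point Newton matrices from triangular factors\\ of nearly Barvinok--Pataki rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the triangular low-rank model of Yamakawa, Ikegami, Fukuda and Yamashita for semidefinite programs (SDPs) with $m$ linearly independent constraints on a matrix of order $n$. For every point of the central path, we prove that this model, written in a suitable orthonormal basis, has a feasible point with $O(\sqrt{m\log(2m)})$ columns and the same objective value, at which the Schur complement of the SQP method is within constant factors of that of the interior-point method. The Burer--Monteiro model can need $\Omega(m)$ columns for the same property. A randomized version of the construction, which gives up feasibility of the factor, leads to a faster path-following method. If $m=O(n)$ and the constraints have $O(n^2)$ nonzero entries in total, this method, started near the central path, reduces the duality gap by a factor $\varepsilon$ with high probability in $\tO(n^{2.99})$ exact arithmetic operations. The bound uses fast matrix multiplication and hides polylogarithmic factors, including those in $1/\varepsilon$ and the initial conditioning. To our knowledge, it is the first subcubic bound for this class.
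\end{abstract}

\section{Introduction}
The subject of this paper is the semidefinite program
\[
(\mbox{SDP})\qquad \mathop{\rm Minimize}_{X\in\S^n}\ \langle C,X\rangle\quad\mbox{subject to}\quad \A(X)=b,\ \ X\succeq O .
\]
Here $\S^n$ is the space of real symmetric matrices of order $n$, $\langle P,Q\rangle:=\tr(P^\top Q)$, and $\A(X):=(\langle A_j,X\rangle)_{j=1}^m$ for linearly independent $A_1,\dots,A_m\in\S^n$.

Interior-point methods reduce the duality gap of (SDP) by a factor $\varepsilon$ in $O(\sqrt n\log(1/\varepsilon))$ iterations, with no genericity assumption \cite{NN94}. Their main expense is the $m\times m$ Schur complement of the Newton equation, which is built from an iterate of full rank. Low-rank methods start instead from the theorem of Barvinok and Pataki \cite{Ba95,Pa98}: any $m$ linear functions of a positive semidefinite matrix can be matched by one of rank $r$ with $r(r+1)/2\le m$. Burer and Monteiro \cite{BM03} accordingly substitute $X=RR^\top$, where $R$ has about $\sqrt{2m}$ columns. The general guarantees at this rank concern generic or randomly perturbed data \cite{BVB20,CM22}.

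Yamakawa, Ikegami, Fukuda and Yamashita \cite{YIFY21} restricted the factor to be lower triangular and applied sequential quadratic programming (SQP) to the resulting model. They expected it to suit second-order methods better, because the rotational symmetry disappears. The restriction removes only $r(r-1)/2$ variables, and we know of no proof that it gives a quantitative advantage.

We show that it does, and that the advantage leads to a faster algorithm for (SDP).
\begin{itemize}
\item[(a)] Every central point can be replaced by a feasible triangular factor with $O(\sqrt{m\log(2m)})$ columns that has the same objective value and, within constant factors, the same Schur complement (Theorem~\ref{th:main}). The basis in which the factor is triangular depends on the point. Thus the Barvinok--Pataki rank, multiplied by $O(\sqrt{\log(2m)})$, carries the second-order information as well.
\item[(b)] An unrestricted factor can need $\Omega(m)$ columns for this purpose (Theorem~\ref{th:lower}).
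\item[(c)] Let $s$ be the total number of nonzero entries of $A_1,\dots,A_m$, and let $m=O(n)$. From a start near the central path, a randomized method based on (a) needs $\tO(n^{5/6}(s+n^{2.373}))$ exact arithmetic operations, and $\tO(n^{2.99})$ if $s=O(n^2)$ (Corollary~\ref{co:cost}). The matrices $A_j$ may have full rank.
\end{itemize}
Statement (a) is an existence theorem. The method in (c) uses a random factor that is not exactly feasible, and it still stores matrices of order $n$.

For $m=\Theta(n)$, the interior-point methods in \cite{JKLPS20,SZ26a} take about $n^{3.5}$ operations, and Song and Zhang \cite{SZ26b} recently obtained $n^{3.25+o(1)}$. These bounds allow dense data. Cutting-plane methods \cite{JLSW20,LSW15} take $\tO(n(s+n^\omega))$ operations, where $\omega$ is the exponent of matrix multiplication. This is at least cubic whatever the value of $\omega$. The bounds in (c) are below $n^{3.25}$ for $s=O(n^{2.4})$. They give no improvement for dense data.

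Several of our tools come from elsewhere. Sketched Newton systems are studied in \cite{PW17}, and an interior-point method with nearly low-rank iterates in \cite{BGP21}. Treating dominant directions exactly and sampling the rest is the idea of Hutch++ \cite{MMMW21}, and a square-root saving in matrix--vector products for learning structured matrices appears in \cite{Am25}. Our rank reduction combines Pataki's dimension count with the iterated partial coloring used for spectral sparsification in \cite{RR20}. Lemma~\ref{le:sign} is close to the compression of completely positive maps in \cite{LW24}. Repeated refinement of a spectral approximation follows \cite{KLMMS14}, and Lemma~\ref{le:drift} is a matrix analogue of a stability estimate for network flows in \cite{GLP21}. The new observation is that the symmetry of the $A_j$ allows the zero block of a triangular factor to discard precisely the terms that resist compression.

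Section~\ref{se:pre} recalls the two Newton matrices. Section~\ref{se:tri} proves (a) and (b). Section~\ref{se:alg} develops the path-following method, Section~\ref{se:cost} derives (c), and Section~\ref{se:con} lists open questions.

We write $\Vert\cdot\Vert$ for the Euclidean and operator norms, $\nF{\cdot}$ for the Frobenius norm, and $\Vert u\Vert_H:=(u^\top Hu)^{1/2}$. The coordinate vectors are $e_j$, and $\L^{n\times r}$ is the space of $n\times r$ matrices with zeros above the diagonal. We put $N:=m+n$. A \emph{sign vector} has independent uniform entries $\pm1$, and a \emph{sign sketch of width $p$} is an $n\times p$ matrix with independent uniform entries $\pm p^{-1/2}$. Operations are exact real operations, including square roots. The symbol $\tO$ hides factors polylogarithmic in $N$ and in the parameters $1/\varepsilon$, $1/\delta$ and $\kappa$ introduced below.

\section{Preliminaries}\label{se:pre}

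\subsection{The Newton matrix of the interior-point method}
The dual of (SDP) maximizes $b^\top y$ subject to $Z(y):=C-\A^*(y)\succeq O$, where $\A^*(y):=\sum_j y_jA_j$. Let $Z=Z(y)\succ O$ and $\mu>0$. The gradient and Hessian of $-b^\top y/\mu-\log\det Z(y)$ are
\[
g(y,\mu):=\A(Z^{-1})-b/\mu,\qquad H(y):=\big[\tr(A_iZ^{-1}A_jZ^{-1})\big]_{ij}\succ O .
\]
Put $\lambda(y,\mu):=\Vert g\Vert_{H^{-1}}$. The pair $(y,\mu)$ is \emph{central} if $g=0$, that is, if $X=\mu Z^{-1}$ is feasible. At such a pair, the Schur complement of the primal--dual Newton equation is $\mu H$.

A \emph{frame} at $y$ is a matrix $F$ with $F^\top ZF=I$. Given a frame, define
\[
\Delta(u):=F^\top\A^*(u)F,\qquad\mbox{so that}\qquad u^\top Hu=\nF{\Delta(u)}^2 .
\]
The adjoint of $\Delta$ is $D\mapsto\A(FDF^\top)$. Hence
\begin{equation}\label{eq:adj}
\Vert\A(FDF^\top)\Vert_{H^{-1}}\le\nF{D}\qquad(D\in\S^n).
\end{equation}
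For $D:=\Delta(-H^{-1}g)$ we have
\begin{equation}\label{eq:primal}
\nF{D}=\lambda(y,\mu),\qquad \A(\widehat X)=b\quad\mbox{for}\quad \widehat X:=\mu F(I+D)F^\top .
\end{equation}

\subsection{The Newton matrices of the low-rank models}
For a linear subspace $\mathcal V\subset\R^{n\times r}$, consider
\[
\mathop{\rm Minimize}_{S\in\mathcal V}\ \tfrac12\langle C,SS^\top\rangle\quad\mbox{subject to}\quad \tfrac12(\A(SS^\top)-b)=0 .
\]
The choice $\mathcal V=\R^{n\times r}$ is the Burer--Monteiro model (NSDP$_r$). The choice $\mathcal V=U\L^{n\times r}$, with $U$ orthogonal, is the model (T-NSDP$_r$) of \cite{YIFY21} in the basis $U$.

Let $S\in\mathcal V$, and let $y$ be a multiplier with $Z=Z(y)\succ O$. The Hessian of the Lagrangian is the operator $\mathcal Z$ on $\mathcal V$ with quadratic form $\langle ZD,D\rangle$. The constraint Jacobian is $\mathcal JD=(\langle A_jS,D\rangle)_j$. The SQP step $(D,u)$ used in \cite{YIFY21} solves
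\[
\mathcal Z(S+D)=\mathcal J^*u,\qquad \mathcal JD=\tfrac12(b-\A(SS^\top)).
\]
Eliminating $D$ gives
\begin{equation}\label{eq:sqp}
Mu=\tfrac12(b+\A(SS^\top)),\qquad M:=\mathcal J\mathcal Z^{-1}\mathcal J^* .
\end{equation}
We call $M$ the \emph{SQP matrix} at $(S,y)$. Equivalently,
\begin{equation}\label{eq:M}
u^\top Mu=\max_{D\in\mathcal V}\ \{2\langle\A^*(u)S,D\rangle-\langle ZD,D\rangle\}.
\end{equation}

\subsection{Random matrices}
Section~\ref{se:alg} uses three standard inequalities.

\begin{proposition}[\cite{Tr15}, Chapters 3, 4 and 6]\label{pr:tropp}\
\begin{itemize}
\item[\rm(i)] Let $K$ be a $d_1\times d_2$ matrix depending linearly on a sign vector, with $\Vert\E KK^\top\Vert\le v$ and $\Vert\E K^\top K\Vert\le v$. Then $\Pr(\Vert K\Vert^2\ge t)\le(d_1+d_2)e^{-t/(2v)}$.
\item[\rm(ii)] Let $Y_j\in\S^d$ be independent and centered, with $\Vert Y_j\Vert\le\rho$ and $\Vert\sum_j\E Y_j^2\Vert\le v$. Then $\Pr(\Vert\sum_jY_j\Vert\ge t)\le2d\exp(-t^2/(2v+2\rho t/3))$.
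\item[\rm(iii)] For independent bounded $Y_j\in\S^d$ and fixed $Q\in\S^d$,
\[
\E\tr\exp\Big(Q+\sum_jY_j\Big)\le\tr\exp\Big(Q+\sum_j\log\E e^{Y_j}\Big).
\]
\end{itemize}
\end{proposition}

\section{A triangular low-rank counterpart of the central path}\label{se:tri}
We first prove a lemma that removes a quarter of the columns of a factor. It preserves $m+1$ linear functions exactly and two matrix-valued functions approximately. Put $q:=2\lceil\log_2(2m)\rceil$.

\begin{lemma}\label{le:step}
For $K_1,\dots,K_m\in\R^{n\times p}$ and $W\in\R^{p\times p}$, define
\[
\mathcal G(W):=\big[\tr(K_iWK_j^\top)\big]_{ij},\qquad \mathcal Q(W):=\sum_iK_iWK_i^\top .
\]
Suppose that $\tau\ge1$, $\mathcal G(I)\preceq2I$, $\mathcal Q(I)\preceq2\tau I$ and $p^2\ge16(m+1)$. Then every subspace $\mathcal K\subset\S^p$ of codimension at most $m+1$ contains a matrix $W$ such that
\[
I+W\succeq O,\qquad \rank(I+W)\le\tfrac34p,\qquad \max\{\Vert\mathcal G(W)\Vert,\ \Vert\mathcal Q(W)\Vert/\tau\}\le20\sqrt{q\tau/p}.
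\]
\end{lemma}

\begin{proof}
Let $\eta^2:=200q\tau/p$ and $\mathcal E(W):=\eta^{-1}\diag(\mathcal G(W),\mathcal Q(W)/\tau)$. With $E_{ac}:=e_ae_c^\top$, direct expansion gives
\begin{align*}
\sum_{a,c}\mathcal G(E_{ac})\mathcal G(E_{ac})^\top&=\big[\tr(K_i^\top\mathcal Q(I)K_j)\big]_{ij}\preceq2\tau\,\mathcal G(I),\\
\sum_{a,c}\mathcal Q(E_{ac})\mathcal Q(E_{ac})^\top&=\sum_{i,j}\mathcal G(I)_{ij}K_iK_j^\top\preceq2\mathcal Q(I).
\end{align*}
The left sides are the same for every orthonormal basis of $\R^{p\times p}$. Hence, for any orthonormal family $\{W_l\}$ in $\S^p$,
\[
\Sigma:=\sum_l\mathcal E(W_l)^2\preceq\eta^{-2}\diag\big(2\tau\,\mathcal G(I),\ 2\mathcal Q(I)/\tau^2\big).
\]
Since $\tr\mathcal Q(I)=\tr\mathcal G(I)\le2m$, we get $\Vert\Sigma\Vert\le4\tau/\eta^2$ and $\tr\Sigma\le8\tau m/\eta^2$. Therefore
\begin{equation}\label{eq:var}
(\tr\Sigma^{q/2})^{2/q}\le(4\tau/\eta^2)(2m)^{2/q}\le8\tau/\eta^2 .
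\end{equation}

Define $f(W):=\tr\mathcal E(W)^q$ and $\psi:=(1+f)^{2/q}$. Let $W$ maximize the smooth even function
\[
\Phi(W):=\nF{W}^2/p-\psi(W)\qquad\mbox{over}\qquad\{W\in\mathcal K:\Vert W\Vert\le1\}.
\]
From $\Phi(W)\ge\Phi(0)=-1$ we obtain $\Vert\mathcal E(W)\Vert^2\le\psi(W)\le2$. This is the asserted norm bound.

We claim that fewer than $p/2$ eigenvalues of $W$ lie in $(-1,1)$. Suppose otherwise. The matrices in $\mathcal K$ supported on the span of the corresponding eigenvectors form a space of dimension at least $p^2/8-(m+1)\ge p^2/16$. Let $\{W_l\}$ be an orthonormal basis of this space, and let $\partial_l^2$ denote the second derivative at $W$ along $W_l$. The point $W+tW_l$ is admissible for small $|t|$, so $\partial_l^2\Phi\le0$.

Put $E:=\mathcal E(W)$ and $\Gamma_l:=\mathcal E(W_l)$. In an eigenbasis of $E$, the weighted arithmetic--geometric mean inequality gives
\[
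\partial_l^2f=q\sum_{j=0}^{q-2}\tr(E^j\Gamma_lE^{q-2-j}\Gamma_l)\le q(q-1)\tr(E^{q-2}\Gamma_l^2).
\]
By concavity of $t\mapsto(1+t)^{2/q}$, H\"older's inequality and \eqref{eq:var},
\[
\sum_l\partial_l^2\psi\le2q(1+f)^{2/q-1}\tr(E^{q-2}\Sigma)\le2q(\tr\Sigma^{q/2})^{2/q}\le\frac{16q\tau}{\eta^2}=\frac{2p}{25}.
\]
Thus $\sum_l\partial_l^2\Phi\ge(2/p)(p^2/16)-2p/25>0$, a contradiction.

So more than $p/2$ eigenvalues equal $\pm1$. After replacing $W$ by $-W$ if necessary, more than $p/4$ of them equal $-1$.
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $c_0$ with the following property. Let $Z=Z(y)\succ O$ and $\mu>0$. Then there are an integer $r\le\min\{n,c_0\sqrt{m\log(2m)}\}$, an orthogonal matrix $U$, and $S\in U\L^{n\times r}$ such that
\[
\A(SS^\top)=\A(\mu Z^{-1}),\qquad\langle C,SS^\top\rangle=\langle C,\mu Z^{-1}\rangle,
\]
and the SQP matrix of {\rm(T-NSDP$_r$)} in the basis $U$ at $(S,y)$ satisfies
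\[
\tfrac38\,\mu H(y)\preceq M\preceq\tfrac54\,\mu H(y).
\]
In particular, $S$ is feasible if $(y,\mu)$ is central.
\end{theorem}

\begin{proof}
Fix a frame $F$ and an orthonormal basis $\Delta_1,\dots,\Delta_m$ of the range of $\Delta$. The matrix $Q:=\sum_i\Delta_i^2$ has trace $m$. Put
\[
k:=\min\{n,\lceil\sqrt{mq}\,\rceil\},\qquad\tau:=\max\{1,\sqrt{m/q}\},\qquad p_0:=\max\{600^2q\tau,\ 4\sqrt{m+1}\}.
\]
Let $P$ project orthogonally onto the complement of $k$ leading eigenvectors of $Q$. Then $PQP\preceq\tau I$.

We first replace $P$ by a matrix of low rank. For $Y\succeq O$ with $PY=Y$, define
\[
G_Y:=\big[\tr(P\Delta_iY\Delta_jP)\big]_{ij},\qquad Q_Y:=\sum_iP\Delta_iY\Delta_iP .
\]
Start with $Y=P$, for which $G_P\preceq I$ and $Q_P\preceq\tau I$. As long as $p:=\rank Y>p_0$, write $Y=RR^\top$ with $R\in\R^{n\times p}$, and apply Lemma~\ref{le:step} to
\[
K_i:=P\Delta_iR,\qquad\mathcal K:=\{W:\ \tr(RWR^\top)=0,\ \ \langle\Delta_i,RWR^\top\rangle=0\ \ (i=1,\dots,m)\}.
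\]
Then replace $Y$ by $R(I+W)R^\top$. Here $\mathcal G(I)=G_Y$ and $\mathcal Q(I)=Q_Y$, and the replacement changes them by $\mathcal G(W)$ and $\mathcal Q(W)$.

The ranks at which we apply the lemma exceed $p_0$ and decrease by a factor of at least $4/3$. Hence the accumulated changes of $G_Y$ and $Q_Y/\tau$ never exceed
\[
20\sqrt{q\tau/p_0}\ \sum_{j\ge0}(\sqrt3/2)^j\le\tfrac14
\]
in norm. In particular, the hypotheses of the lemma hold at every step. We end with $\rank Y\le p_0$,
\begin{equation}\label{eq:exact}
\tr Y=\tr P,\qquad\langle\Delta_i,Y\rangle=\langle\Delta_i,P\rangle\quad(i=1,\dots,m),
\end{equation}
and, for every $D$ in the range of $\Delta$,
\begin{equation}\label{eq:light}
\big|\tr(PDYDP)-\nF{PDP}^2\big|\le\tfrac14\nF{D}^2 .
\end{equation}

We now build the factor. Put $r:=k+\rank Y$. Then $r\le n$ and $r\le k+p_0=O(\sqrt{mq})$. After multiplying $F$ on the right by an orthogonal matrix, we may assume that $P=\diag(O_k,I)$ and
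\[
I-P+Y=\diag(\sigma_1^2,\dots,\sigma_n^2),\qquad\sigma_1=\dots=\sigma_k=1,\quad\sigma_{k+1}\ge\dots\ge\sigma_n\ge0 .
\]
Let $\widehat S\in\L^{n\times r}$ have diagonal $\sigma_1,\dots,\sigma_r$ and no other nonzero entries, and put $S:=\sqrt\mu\,F\widehat S$. Write $F=UL$ with $U$ orthogonal and $L$ lower triangular. Then $F\L^{n\times r}=U\L^{n\times r}$, and this space contains $S$. By \eqref{eq:exact}, we have $\A(SS^\top)=\A(\mu Z^{-1})$ and $\langle Z,SS^\top\rangle=n\mu$. Since $C=Z+\A^*(y)$, the objective values agree.

Finally, let $D:=\Delta(u)$. Formula \eqref{eq:M} with $\mathcal V=F\L^{n\times r}$ gives
\[
u^\top Mu=\mu\sum_{j}\sigma_j^2\sum_{i\ge j}D_{ij}^2 .
\]
Split $D$ after the $k$th row and column into blocks $D^{11},D^{12},D^{21},D^{22}$. The terms of the double sum with $j\le k$ add up to a number between
\[
\tfrac12\nF{D^{11}}^2+\nF{D^{21}}^2\qquad\mbox{and}\qquad\nF{D^{11}}^2+\nF{D^{21}}^2 .
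\]
For the other terms, note that $\tr(PDYDP)=\sum_{i,j>k}\sigma_j^2D_{ij}^2$, and that $\sigma_j^2D_{ij}^2\le\sigma_i^2D_{ji}^2$ for $k<i<j$. So they add up to a number between $\frac12\tr(PDYDP)$ and $\tr(PDYDP)$. Since $\nF{D}^2=\nF{D^{11}}^2+2\nF{D^{21}}^2+\nF{D^{22}}^2$, inequality \eqref{eq:light} places the double sum between $(\frac12-\frac18)\nF{D}^2$ and $(1+\frac14)\nF{D}^2$.
\end{proof}

\begin{remark}
Let $(y,\mu)$ be central and $b\ne0$. By \eqref{eq:sqp}, the SQP step at $(S,y)$ changes the multiplier by $u=M^{-1}b$. Theorem~\ref{th:main} gives
\[
b^\top u=\Vert u\Vert_M\Vert b\Vert_{M^{-1}}\ge\tfrac12\Vert u\Vert_H\Vert b\Vert_{H^{-1}} .
\]
Thus, per unit length in the barrier metric, this step gains at least half as much dual objective as the interior-point predictor $(\mu H)^{-1}b$.
\end{remark}

For (NSDP$_r$), formula \eqref{eq:M} gives $M=[\tr(A_iZ^{-1}A_jRR^\top)]_{ij}$ at a factor $R$. Applying the Barvinok--Pataki theorem to these entries, the constraints and the objective reproduces $\mu H$ exactly with $m+1$ columns. The next result shows that this order is necessary even for an approximation.

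\begin{theorem}\label{th:lower}
Let $n\ge2$, and take the $m=2n-1$ constraints $X_{jj}=1$ $(1\le j\le n)$ and $X_{1j}=0$ $(2\le j\le n)$. Let $(y,\mu)$ be central and $X=\mu Z^{-1}$. If the SQP matrix of {\rm(NSDP$_r$)} at $(R,y)$ satisfies $\alpha\mu H\preceq M\preceq\beta\mu H$ with $\alpha>0$, then
\[
\frac\beta\alpha\ge\frac{m-1}{4r\Vert X\Vert},
\]
whether or not $R$ is feasible. If $C$ is diagonal, then $X=I$.
\end{theorem}

\begin{proof}
The assumption says that, for every $A$ in the range of $\A^*$,
\[
\alpha\tr(AXAX)\le\tr(AXARR^\top)\le\beta\tr(AXAX).
\]
Taking $A=e_je_j^\top$ shows that each row of $R$ has squared norm at least $\alpha$. The last $n-1$ rows form a matrix of rank at most $r$. Hence some unit vector $v\perp e_1$ satisfies $\Vert R^\top v\Vert^2\ge(n-1)\alpha/r$.

Now take $A=e_1v^\top+ve_1^\top$. Since $Xe_1=e_1$, we have $AXA=vv^\top+(v^\top Xv)e_1e_1^\top$. The upper bound yields $(n-1)\alpha/r\le2\beta\,v^\top Xv\le2\beta\Vert X\Vert$. If $C$ is diagonal, then $X=I$ and $Z=\mu I$ satisfy the equations of the central path.
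\end{proof}

\begin{remark}
The rank in Theorem~\ref{th:main} is optimal up to a factor $O(\sqrt{\log(2m)})$. Indeed, if $m=n(n+1)/2$, then $M\succ O$ requires $\dim\L^{n\times r}\ge m$, and hence $r=n\ge\sqrt m$.
\end{remark}

\section{A path-following method based on triangular factors}\label{se:alg}
We now replace the eigenvectors and the rank reduction in Theorem~\ref{th:main} by random sampling. Fix exponents $\omega>2$ and $\omega'\ge2$ such that an $N\times N$ matrix can be multiplied by an $N\times N$ matrix in $O(N^\omega)$ operations, and by an $N\times\lceil\sqrt N\rceil$ matrix in $O(N^{\omega'})$ operations. By block recursion, Cholesky factorization and inversion of a positive definite matrix also cost $O(N^\omega)$. Throughout, $0<\delta<1/2$.

\subsection{Computing an approximate Newton matrix}
The first lemma finds the directions that must be treated exactly. The second compresses the others.

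\begin{lemma}\label{le:range}
Let $v_1,\dots,v_k$ be independent copies of a random vector $v\in\R^n$ that is linear in one sign vector, or bilinear in two independent sign vectors. Let $Q:=\E vv^\top$ and $\tr Q\le t$, where $t>0$. With probability at least $1-\delta$, every unit vector $x$ orthogonal to $v_1,\dots,v_k$ satisfies
\[
x^\top Qx\le18\,t\log(n/\delta)/k .
\]
\end{lemma}

\begin{proof}
For a sign vector $h$ and a matrix $K$, we have $\E\Vert Kh\Vert^4\le3\nF{K}^4$. Applying this at most twice gives $\E(x^\top v)^4\le9(x^\top Qx)^2$ for all $x$. By the Cauchy--Schwarz inequality, applied to each coordinate of $v$, it follows that $\E(vv^\top)^2\preceq9tQ$. With $\theta:=1/(9t)$,
\[
\E e^{-\theta vv^\top}\preceq I-\theta Q+\tfrac12\theta^2\,\E(vv^\top)^2\preceq e^{-\theta Q/2}.
\]
Proposition~\ref{pr:tropp}(iii) now gives $\E\tr\exp(k\theta Q/2-\theta\sum_jv_jv_j^\top)\le n$. By Markov's inequality, the matrix in the exponent is at most $\log(n/\delta)I$ with probability at least $1-\delta$. Evaluate its quadratic form at $x$.
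\end{proof}

\begin{lemma}\label{le:sign}
Let $K(w):=\sum_{i=1}^mw_iK_i$ with $K_i\in\R^{d\times n}$. Suppose that $\nF{K(w)}\le\Vert w\Vert$ for all $w$, and that $\sum_iK_iK_i^\top\preceq\tau I$ with $\tau\ge1$. Let $0<\gamma\le1$, and let $G$ be a sign sketch whose width satisfies
\[
p\ge160\,\tau\Lambda^2/\gamma^2,\qquad\Lambda:=\log((N+d)p/\delta).
\]
With probability at least $1-\delta$, we have $\big|\nF{K(w)G}^2-\nF{K(w)}^2\big|\le\gamma\Vert w\Vert^2$ for all $w$.
\end{lemma}

\begin{proof}
For a sign vector $h$, put $V:=[K_1h\ \cdots\ K_mh]$ and $Y:=V^\top V$. Then $\nF{K(w)}^2=w^\top(\E Y)w$, and $\nF{K(w)G}^2$ is the quadratic form of the average of $p$ independent copies of $Y$.

We have $\E V^\top V\preceq I$ and $\E VV^\top\preceq\tau I$. With $\rho:=8\tau\Lambda$, Proposition~\ref{pr:tropp}(i) gives
\[
\Pr(\Vert Y\Vert>\rho)\le\delta/((N+d)^3p).
\]
Let $Y'$ equal $Y$ if $\Vert Y\Vert\le\rho$, and $O$ otherwise. All $p$ copies satisfy $Y'=Y$ with probability at least $1-\delta/2$. Since $\Vert Y\Vert\le mn$ always holds, $\Vert\E Y-\E Y'\Vert\le1/p\le\gamma/2$.

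Moreover, $\Vert Y'-\E Y'\Vert\le\rho$ and $\E(Y')^2\preceq\rho I$. By Proposition~\ref{pr:tropp}(ii), the average of the copies of $Y'$ is within $\gamma/2$ of $\E Y'$, except with probability at most $2m\exp(-p\gamma^2/(10\rho))\le\delta/2$.
\end{proof}

The following procedure improves an upper estimate of $H(y)$. It uses $J:=\lceil\log_2\sqrt m\,\rceil$ and $\ell:=c_1\log^6(N/\delta)$, where $c_1$ is a sufficiently large absolute constant.

\begin{algorithm}\label{al:refine}
The input is $y$ with $Z(y)\succ O$, and a matrix $B\succeq H(y)$.
\begin{description}
\item[Step 0:] Compute a frame $F$ and a matrix $E$ with $E^\top BE=I$.
\item[Step 1:] For $j=1,\dots,2^J$, put $v_j:=\Delta(E\xi_j)h_j$, with independent sign vectors $\xi_j\in\R^m$ and $h_j\in\R^n$. By Gram--Schmidt, find possibly empty blocks $U_0,\dots,U_J$ such that the columns of $[U_0\ \cdots\ U_a]$ are an orthonormal basis of ${\rm span}\{v_1,\dots,v_{2^a}\}$ for each $a$. Put $P:=I-\sum_aU_aU_a^\top$.
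\item[Step 2:] Draw independent sign sketches $G_a$ of width $\lceil\ell m2^{-a}\rceil$ $(a=0,\dots,J)$, and $G,G'$ of width $\lceil\ell\sqrt m\,\rceil$.
\item[Step 3:] Return $B':=2\widetilde M+B/8$, where $\widetilde M\in\S^m$ is defined by
\begin{equation}\label{eq:sketch}
u^\top\widetilde Mu=\sum_{a=0}^J\nF{U_a^\top\Delta(u)G_a}^2+\nF{G^\top P\Delta(u)PG'}^2 .
\end{equation}
\end{description}
\end{algorithm}

The matrix $[U_0\ \cdots\ U_J\ \ PG]$ has $\tO(\sqrt m)$ columns and plays the role of the factor in Theorem~\ref{th:main}. The second $P$ in \eqref{eq:sketch} corresponds to its zero block. The sketches $G_a$ and $G'$ only reduce the cost of forming the Gram matrix.

\begin{proposition}\label{pr:refine}
Algorithm~\ref{al:refine} takes $\tO(\sqrt m\,s+N^{\omega'+1/2}+N^\omega)$ operations. With probability at least $1-\delta$,
\[
H(y)\preceq B'\preceq2H(y)+\tfrac14B .
\]
\end{proposition}

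\begin{proof}
Put $\Delta_i:=\Delta(Ee_i)$ and $Q:=\sum_i\Delta_i^2$. For $u=Ew$, write $D:=\Delta(u)=\sum_iw_i\Delta_i$. Then $\nF{D}^2\le u^\top Bu=\Vert w\Vert^2$. Hence $\tr Q\le m$, and also $\E v_jv_j^\top=Q$.

We use at most $2J+5$ random events, and allow each to fail with probability $\delta':=\delta/(2J+5)$. Put $\tau_a:=36m2^{-a}\log(n/\delta')$ and $\gamma:=1/(16(J+3))$. Lemma~\ref{le:range} with $k=1,2,4,\dots,2^J$, together with $Q\preceq mI$ for $a=0$, gives
\[
U_a^\top QU_a\preceq\tau_aI\quad(a=0,\dots,J),\qquad PQP\preceq\tau_JI .
\]
Apply Lemma~\ref{le:sign} to $K_i=U_a^\top\Delta_i$ and to $K_i=P\Delta_iP$. For all $w$, we obtain
\[
\big|\nF{U_a^\top DG_a}^2-\nF{U_a^\top D}^2\big|\le\gamma\Vert w\Vert^2,\qquad\big|\nF{PDPG}^2-\nF{PDP}^2\big|\le\gamma\Vert w\Vert^2 .
\]

Let $p$ be the width of $G$. The two variances of $Q^{1/2}PG$ in Proposition~\ref{pr:tropp}(i) are at most $\tau_J$ and $m/p\le\tau_J$. Therefore $G^\top PQPG\preceq2\tau'I$, where $\tau':=\tau_J\log((n+p)/\delta')$. Given $G$, the matrices $K_i=G^\top P\Delta_iP/\sqrt2$ satisfy the hypotheses of Lemma~\ref{le:sign} with $\tau'$. Using accuracy $\gamma/2$, we get
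\[
\big|\nF{G^\top PDPG'}^2-\nF{PDPG}^2\big|\le\gamma\Vert w\Vert^2 .
\]
The widths required in these applications are $O(m2^{-a}\log^5(N/\delta))$ for $G_a$, and $O(\sqrt m\log^6(N/\delta))$ for $G$ and $G'$. So a large $c_1$ suffices.

Adding the $J+3$ errors, we see that $u^\top\widetilde Mu$ differs by at most $u^\top Bu/16$ from
\[
\nF{(I-P)D}^2+\nF{PDP}^2=\nF{D}^2-\nF{PD(I-P)}^2 .
\]
Because $D$ is symmetric, this number lies between $\frac12\nF{D}^2$ and $\nF{D}^2$. Thus $H/2-B/16\preceq\widetilde M\preceq H+B/16$, which gives the bounds on $B'$.

It remains to count operations. Steps 0 and 1 cost $O(N^\omega+\sqrt m(s+N^2))$. Each term of \eqref{eq:sketch} has the form $\nF{V_1^\top\A^*(u)V_2}^2$, where $V_1$ and $V_2$ have $k_1$ and $k_2$ columns, with
\[
k_1=\tO(\sqrt m),\qquad k_1k_2=\tO(m).
\]
Both matrices are found in $\tO(N^\omega)$ operations. For each column $x$ of $V_1$, form the $m\times n$ matrix with rows $(A_ix)^\top$, at cost $O(s+mn)$, and multiply it by $V_2$. Altogether this takes $k_1\lceil k_2/\sqrt N\rceil=\tO(\sqrt N)$ rectangular products, each of cost $O(N^{\omega'})$. The results are the $m$ matrices $V_1^\top A_iV_2$. Each has $\tO(m)$ entries, so their Gram matrix costs $\tO(N^\omega)$.
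\end{proof}

\subsection{Following the central path}
The next lemma allows one approximation to be reused for $T$ iterations. The slack matrix drifts only polynomially in $T$ during this time. Put $\theta:=1/(200\sqrt n)$.

\begin{lemma}\label{le:drift}
Let $1\le T\le\sqrt n$. Suppose that $Z=Z(y)$ and $Z'=Z(y')$ are positive definite, that $\lambda(y,\mu)$ and $\lambda(y',\mu')$ are at most $1/25$, and that $1-T\theta\le\mu'/\mu\le1$. Then
\[
\Psi:=\tr\big(Z^{-1}Z'+(Z')^{-1}Z-2I\big)\le T^2,\qquad(9T^4)^{-1}H(y)\preceq H(y')\preceq9T^4H(y).
\]
\end{lemma}

\begin{proof}
Let $F$ be a frame at $y$, and put $W:=F^\top Z'F$ and $\rho:=\mu'/\mu$. Then $FW^{-1/2}$ is a frame at $y'$. Let $D,\widehat X$ and $D',\widehat X'$ be given by \eqref{eq:primal} in these frames. The identity $\langle\widehat X-\widehat X',Z'-Z\rangle=0$ reads
\[
\langle I+D,W-I\rangle+\rho\langle I+D',W^{-1}-I\rangle=0 .
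\]
Consequently,
\[
\Psi=(1-\rho)\tr(W^{-1}-I)-\langle D,W-I\rangle-\rho\langle D',W^{-1}-I\rangle .
\]
For $z>0$ and $\phi:=z+1/z-2$, we have $|z^{\pm1}-1|\le\phi+\sqrt\phi$. Applied to the eigenvalues of $W$, this gives $\nF{W^{\pm1}-I}\le\Psi+\sqrt\Psi$ and $\tr(W^{-1}-I)\le\Psi+\sqrt{n\Psi}$. Hence
\[
\Psi\le T\theta(\Psi+\sqrt{n\Psi})+\tfrac2{25}(\Psi+\sqrt\Psi)\le\tfrac12\Psi+\tfrac12T\sqrt\Psi ,
\]
and so $\Psi\le T^2$. It follows that $\Vert W^{\pm1}\Vert\le3T^2$. Since $u^\top H(y')u=\nF{W^{-1/2}\Delta(u)W^{-1/2}}^2$, the second assertion follows.
\end{proof}

\begin{algorithm}\label{al:path}
The input is $(y_0,\mu_0)$, a matrix $B_0$, a number $\kappa\ge1$, an integer $T$, and $\varepsilon,\delta\in(0,1/2)$.
\begin{description}
\item[Step 0:] Set $(y,\mu,B):=(y_0,\mu_0,B_0)$ and $t:=0$. Put
\[
t_1:=\lceil\log(2/\varepsilon)/\log(1+\theta)\rceil,\qquad t_2:=t_1+\lceil4\log(1/\varepsilon)\rceil,\qquad j_0:=\lceil\log_4\max\{\kappa,324T^8\}\rceil,
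\]
and $\delta_0:=\delta/((j_0+1)t_2)$.
\item[Step 1:] If $T$ does not divide $t$, go to Step 2. Otherwise, multiply $B$ by $9T^4$ if $t>0$. Then update $B$ by $j_0$ successive calls of Algorithm~\ref{al:refine} at $y$, each with failure probability $\delta_0$, and set $\bar y:=y$.
\item[Step 2:] Compute a frame $F$ at $y$ and a factorization $W:=F^\top Z(\bar y)F=LL^\top$. Let the columns of $V$ be an orthonormal basis for the span of $\lceil18T^2\log(n/\delta_0)\rceil$ vectors $(W-I)L^{-\top}h$, with independent sign vectors $h$. Form $\widehat B\in\S^m$, defined by
\[
u^\top\widehat Bu=9u^\top Bu+2\nF{\Delta(u)V}^2 .
\]
\item[Step 3:] Starting from $u=0$, perform $13T^2$ conjugate gradient iterations on $H(y)u=-g(y,\mu)$ with preconditioner $\widehat B$, stopping early if the system is solved. Set $y:=y+u$.
\item[Step 4:] If $t<t_1$, set $\mu:=\mu/(1+\theta)$. Increase $t$ by one. If $t<t_2$, go to Step 1. Otherwise return $y$ and $X:=\mu Z(y)^{-1}$.
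\end{description}
\end{algorithm}

\begin{theorem}\label{th:path}
Suppose that $Z(y_0)\succ O$, $\lambda(y_0,\mu_0)\le1/25$, $H(y_0)\preceq B_0\preceq\kappa H(y_0)$ and $1\le T\le\sqrt n$. Algorithm~\ref{al:path} performs $O(\sqrt n\log(1/\varepsilon))$ iterations and
\begin{equation}\label{eq:total}
\tO\left(\sqrt n\left[\frac{\sqrt m\,s+N^{\omega'+1/2}}{T}+T^2(s+N^\omega)\right]\right)
\end{equation}
operations. With probability at least $1-\delta$, its output satisfies $Z(y)\succ O$, and {\rm(SDP)} has a feasible point $\widehat X$ with
\[
(1-\varepsilon)X\preceq\widehat X\preceq(1+\varepsilon)X,\qquad\langle C,\widehat X\rangle-b^\top y\le\varepsilon n\mu_0 .
\]
\end{theorem}

\begin{proof}
There are at most $(j_0+1)t_2$ applications of Proposition~\ref{pr:refine} and Lemma~\ref{le:range} below, each with fresh random signs. All of them succeed with probability at least $1-\delta$, and we assume this. We show by induction that each iteration begins with $Z(y)\succ O$ and $\lambda(y,\mu)\le1/25$, and that after Step 1
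\begin{equation}\label{eq:inv}
H(\bar y)\preceq B\preceq4H(\bar y).
\end{equation}
Write $H:=H(y)$. The stored point $\bar y$ is at most $T$ iterations old, and $(1+\theta)^{-T}\ge1-T\theta$. So Lemma~\ref{le:drift} applies to $\bar y$ and $y$.

Consider Step 1 when $T$ divides $t$. Before the calls we have $H\preceq B\preceq4^{j_0}H$. This follows from the assumption if $t=0$, and from Lemma~\ref{le:drift} and \eqref{eq:inv} if $t>0$. Each call keeps $B\succeq H$ and turns a bound $B\preceq cH$ into $B\preceq(2+c/4)H$. After $j_0$ calls the constant is at most $8/3+1<4$, which proves \eqref{eq:inv}.

In Step 2, the sampled vectors have covariance $W+W^{-1}-2I$, whose trace is at most $T^2$. By Lemma~\ref{le:range}, the projector $\Pi:=I-VV^\top$ satisfies $\Pi W\Pi\preceq3I$. For $D=\Delta(u)$, it follows that
\[
\nF{\Pi D\Pi}^2\le9\nF{W^{-1/2}DW^{-1/2}}^2=9u^\top H(\bar y)u\le9u^\top Bu .
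\]
By symmetry, $\nF{D}^2\le2\nF{DV}^2+\nF{\Pi D\Pi}^2$. Together with \eqref{eq:inv} and Lemma~\ref{le:drift}, this gives
\[
H\preceq\widehat B\preceq326\,T^4H .
\]

In Step 3, put $\lambda:=\lambda(y,\mu)$. After $j$ iterations, the relative error of the conjugate gradient method in the $H$-norm is at most $2\exp(-2j/(\sqrt{326}\,T^2))$. The iterate is an $H$-orthogonal projection of the exact solution \cite[Chapter 5]{NW06}. Hence
\[
\Vert g+Hu\Vert_{H^{-1}}\le\lambda/2,\qquad\nF{D}\le\lambda\quad\mbox{for}\quad D:=\Delta(u).
\]
Since $F^\top Z(y+u)F=I-D$, the new slack is positive definite and $H(y+u)\succeq(1+\lambda)^{-2}H$. Moreover,
\[
g(y+u,\mu)=g+Hu+\A\big(FD^2(I-D)^{-1}F^\top\big).
\]
Using \eqref{eq:adj}, we obtain
\[
\lambda(y+u,\mu)\le(1+\lambda)\Big(\frac\lambda2+\frac{\lambda^2}{1-\lambda}\Big)\le\frac34\lambda .
\]

Dividing $\mu$ by $1+\theta$ in Step 4 replaces $g$ by $(1+\theta)g-\theta\A(Z^{-1})$. By \eqref{eq:adj}, the new value of $\lambda$ is at most $(1+\theta)\frac3{100}+\theta\sqrt n\le\frac1{25}$. This completes the induction.

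The first $t_1$ iterations give $\mu\le\varepsilon\mu_0/2$, and the remaining ones give $\lambda\le\varepsilon$. The matrix $\widehat X$ in \eqref{eq:primal} therefore satisfies the asserted matrix inequalities and is feasible. Its duality gap is $\langle\widehat X,Z\rangle\le2n\mu\le\varepsilon n\mu_0$.

Algorithm~\ref{al:refine} is called $\tO(\sqrt n/T)$ times. In Step 2, each of the $\tO(T^2)$ columns $v$ of $V$ contributes the Gram matrix of the vectors $F^\top A_iFv$, at cost $O(s+N^\omega)$. Computing $Z$, $F$, $g$, a factorization of $\widehat B$, or one product $Hw=\A(Z^{-1}\A^*(w)Z^{-1})$ has the same cost. Summing gives \eqref{eq:total}.
\end{proof}

\section{Operation counts}\label{se:cost}
We now choose the parameter $T$.

\begin{corollary}\label{co:cost}
Under the assumptions of Theorem~\ref{th:path} on $(y_0,\mu_0,B_0)$, its conclusion can be reached with the following numbers of operations:
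\begin{itemize}
\item[\rm(i)] $\tO(\sqrt n\,(\sqrt m\,s+m^3+n^3))$, with classical matrix multiplication;
\item[\rm(ii)] $\tO(n^{5/6}(s+n^{2.373}))$, if $m=O(n)$;
\item[\rm(iii)] $\tO(n^{2.99})$, if $m=O(n)$ and $s=O(n^2)$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), take $\omega=3$, $\omega'=5/2$ and $T=1$. For the other cases we may take $\omega=2.373$ \cite{LG14} and $\omega'=2.045$ \cite{LU18}, since the exponent of a rectangular product is invariant under permutation of its three dimensions. The choice $T=\lfloor n^{1/6}\rfloor$ gives (ii). For (iii), take $T=\lfloor n^{0.057}\rfloor$. The two terms in the bracket of \eqref{eq:total} are then $O(n^{2.488})$ and $O(n^{2.487})$.
\end{proof}

\begin{remark}
A standard embedding, of the kind used in \cite{JKLPS20}, supplies the starting data. Suppose that $C\ne O$ and that some optimal $X^*$ has $\tr X^*\le R_0$, with $R_0>0$ known. For $0<\eta\le1/25$, put $\bar b:=nb/R_0$, and consider the SDP of order $n+2$ with
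\[
\bar C:=\diag(\eta C/\nF{C},0,1),\qquad\bar A_j:=\diag(A_j,0,\bar b_j-\tr A_j),\qquad\bar A_{m+1}:=\diag(I,1,0),
\]
and right-hand side $(\bar b,n+1)$. The identity matrix is feasible, and $y_0:=-e_{m+1}$ has $\nF{Z(y_0)-I}=\eta$. So $\lambda(y_0,1)\le\eta$ by \eqref{eq:adj}. The matrix $H(y_0)$ is within constant factors of the Gram matrix of the $\bar A_j$. Hence a sparse subspace embedding \cite{NeNg13} gives $B_0$ with $\kappa=O(1)$, with high probability, in $\tO(s+N^\omega)$ operations.

Let $\bar X$ be feasible for this SDP with gap at most $\eta^2$, and let $X$ be $R_0/n$ times its leading block of order $n$. Comparison with the feasible point $\diag(nX^*/R_0,\ n+1-n\tr X^*/R_0,\ 0)$ shows that the last diagonal entry of $\bar X$ is at most $4\eta n$, and that
\[
\langle C,X\rangle\le\langle C,X^*\rangle+\eta R_0\nF{C},\qquad\Vert\A(X)-b\Vert\le4\eta\,\Vert nb-R_0\A(I)\Vert .
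\]
Thus the bounds of Corollary~\ref{co:cost} also apply to this usual notion of approximate solution, with no starting point given.
\end{remark}

\section{Conclusion}\label{se:con}
In a suitable basis, the triangular model reproduces the interior-point Newton matrix within constant factors using $O(\sqrt{m\log(2m)})$ columns. The Burer--Monteiro model can need $\Omega(m)$ columns. This gives a precise sense in which the expectation of \cite{YIFY21} is correct. It also yields a randomized algorithm with a subcubic operation count for SDPs with $O(n)$ constraints and $O(n^2)$ nonzero entries.

We do not know whether the logarithm in Theorem~\ref{th:main} is necessary, or whether the exactly feasible factor can be maintained along the path at the cost of Algorithm~\ref{al:refine}. Our constants are large, and we have not studied rounding errors or practical performance.

\end{document}
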